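# Exact Approximation Thresholds for Connectivity Augmentation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Connectivity Augmentation (CA) problem we are given a graph on $n$ nodes, a set $S$ of nodes of unit capacity, and requirements $r(u,v)$. The goal is to add as few edges as possible, chosen freely, so that every pair $(u,v)$ has $r(u,v)$ edge-disjoint paths that respect the capacities. For $S\neq V$, Kortsarz and Nutov obtained ratio $O(\log n)$ by attaching all new edges to one node. Their argument gives $4\ln n+2$, four times the Set-Cover threshold. We ask how much of this factor of four is necessary.

For general $S\ne V$ all of it is: ratio $(4-\varepsilon)\ln n$ is NP-hard, for both directed and undirected graphs. For two basic directed cases we give a better algorithm and a matching lower bound. If the requirements are bounded by a constant, the threshold is $\ln n$ for every $S$, including $S=V$. For edge-connectivity ($S=\emptyset$), if each requirement exceeds the initial connectivity by at most a constant, the threshold is $2\ln n$.

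## 1. Introduction and preliminaries

### 1.1. The problem and our results

For a graph $G=(V,E)$ and $S\subseteq V$, let $\lambda^S_G(u,v)$ be the largest number of edge-disjoint $uv$-paths such that each node of $S-\{u,v\}$ lies on at most one of them. We study the following problem.

**Connectivity Augmentation (CA)**

*Instance:* A directed or undirected graph $G_0=(V,E_0)$, a set $S\subseteq V$, and integer requirements $r(u,v)\ge0$, written in unary.

*Objective:* Find a smallest set $F$ of new edges with $\lambda^S_{G_0+F}(u,v)\ge r(u,v)$ for all $u\neq v$.

The new edges are called *links*. They may join any two nodes, and parallel edges are allowed. The cases $S=\emptyset$ and $S=V$ are *edge-CA* and *node-CA*. We write $\mathsf{opt}$ for the optimal value, $n=|V|\ge3$, and

$$r_{\max}=\max_{u,v}r(u,v),\qquad \Delta=\max_{u,v}\big(r(u,v)-\lambda^S_{G_0}(u,v)\big).$$

Thus $\Delta=1$ means that the connectivity of some given pairs must be raised by one.

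Frank [3] observed that directed CA is Set-Cover hard already for $r_{\max}=1$. Kortsarz and Nutov [7] matched this up to a constant factor for all $S\ne V$. They choose a hub $s\notin S$ and buy greedily, and separately, links entering $s$ and links leaving $s$. This gives ratio $4\ln n+2$ (see Section 1.3). One factor of 2 arises because the greedy algorithm covers $n^2$ pairs. The other arises because a link $xy$ is replaced by the two links $xs,sy$.

Both factors look like artifacts of the method, and we ask whether they are. Say that a class of instances has *threshold* $c\ln n$ if for every $\varepsilon>0$, ratio $(c+\varepsilon)\ln n$ is achievable in polynomial time and ratio $(c-\varepsilon)\ln n$ is NP-hard.

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $c_\varepsilon$ and a deterministic polynomial time algorithm for directed CA whose solution has size at most*

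*(i) $\big((1+\varepsilon)\ln n+c_\varepsilon r_{\max}\big)\cdot\max\{\mathsf{opt},\,c_\varepsilon r_{\max}^2\}$, for every $S\subseteq V$;*

*(ii) $(2+\varepsilon)\ln n\cdot\max\{\mathsf{opt},\,c_\varepsilon\Delta\}$, for $S=\emptyset$.*

**Theorem 2.** *For every $\varepsilon>0$, even when $\Delta=1$, it is NP-hard to approximate*

*(i) directed CA with $r_{\max}=1$ within $(1-\varepsilon)\ln n$;*

*(ii) directed edge-CA within $(2-\varepsilon)\ln n$;*

*(iii) directed or undirected CA with $|V-S|=1$ within $(4-\varepsilon)\ln n$.*

Part (i) of Theorem 2 is essentially known [1,3], and is included because it needs no separate proof. Solutions of bounded size can be found by enumeration, so the two theorems and [7] give the following.

**Corollary.** *The approximation threshold is*

- *$\ln n$ for directed CA with $r_{\max}$ bounded by any fixed positive integer, and in particular for directed node-CA with such requirements;*
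- *$2\ln n$ for directed edge-CA with $\Delta$ bounded by any fixed positive integer;*
- *$4\ln n$ for directed and for undirected CA with arbitrary requirements and arbitrary $S\ne V$.*

For directed edge-CA with unbounded $\Delta$, Theorem 1 gives ratio $(2+\varepsilon)\ln n$ when $\mathsf{opt}\ge c_\varepsilon\Delta$. Without this condition we only know that the best constant lies between 2 and 4.

To avoid paying for the hub, an algorithm needs links that are useful at both ends. In general, no single link need increase the connectivity of any deficient pair. We show that this difficulty disappears after adding a few links, selected by rounding an optimal solution of a *dual* linear program. A greedy algorithm over all links then works, although its objective is not submodular.

In the hard instances for Theorem 2(iii), each demand is meant to be served by two links together. Using both ends of a link profitably then requires solving a Label Cover instance.

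### 1.2. Related work

Undirected edge-CA is polynomially solvable [3], and so is directed node-CA with uniform requirements [4]. Undirected CA with $|V-S|=1$ is Set-Cover hard [13], and node-CA with large requirements is Label Cover hard [12].

For node-CA, the ratio in [7] is $O(r_{\max}\log n)$. Nutov [14] later obtained $O(r_{\max}\log^2r_{\max})$ for undirected graphs. The version in which the links have costs and must form a star is studied in [8]. There the directed bound again comes from Wolsey's theorem [15] and is logarithmic in the number of demand pairs.

For Set-Cover, the threshold $\ln n$ was established by Feige [2]. Moshkovitz [10] and Dinur and Steurer [1] strengthened it to NP-hardness.

### 1.3. Comparison to related work

Since [7] does not state its constant, we derive it. Let $H_0^+$ be $G_0$ together with a new node $s\notin S$ that sends $r_{\max}$ edges to every node. Let $\mathsf{opt}^+$ be the least number of links into $s$ that satisfy the requirements in $H_0^+$. Replacing each link $xy$ by $xs$ shows that $\mathsf{opt}^+\le\mathsf{opt}$.

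In [7] this problem and its reverse are approximated within the harmonic number $H(n^2)$. The union of the two solutions is feasible once $s$ is identified with a node of $V-S$. The ratio is therefore $2H(n^2)\le4\ln n+2$.

The same ratio holds for undirected graphs. In the bidirected instance $\mathsf{opt}^+\le2\,\mathsf{opt}$. The links into $s$, taken as undirected edges, already suffice, since every cut can be oriented so that $s$ is on its sink side.

To our knowledge, no leading constant above 1 was known in a lower bound for $S\ne V$, and no algorithm for directed CA with arbitrary demand pairs avoided the factor 2 of the hub. Even for $\{0,1\}$-requirements, where each subproblem has only $n$ distinct constraints, the hub method gives about $2\ln n$.

We use several ideas from earlier work. The division of the cuts into two classes and the total deficiency potential come from [7]. Our reductions follow the Set-Cover framework of [2,10]. Forcing nodes into a cut by making them common neighbors of a demand pair appears in [6,12]. The use of a saturated undirected edge as a one-way passage is related to [9].

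### 1.4. Notation and preliminaries

A *cut* is a partition $C=(X,Q,Y)$ of $V$, possibly with empty parts, such that $Q\subseteq S$. We call $X$ its source side and $Y$ its sink side. It is a *$uv$-cut* if $u\in X$ and $v\in Y$. Its *value* in a graph $J$ is $c_J(C)=|Q|+d_J(X,Y)$, where $d_J(X,Y)$ counts the edges from $X$ to $Y$. By Menger's theorem, $\lambda^S_J(u,v)$ is the least value of a $uv$-cut.

Let $C\wedge C'$ be the cut with sides $X\cap X'$ and $Y\cup Y'$, and let $C\vee C'$ be the cut with sides $X\cup X'$ and $Y\cap Y'$. Then (see [7, proof of Proposition 2.8])

$$c_J(C)+c_J(C')\ge c_J(C\wedge C')+c_J(C\vee C').\tag{1}$$

Consider a nonempty family of cuts closed under both operations. By (1), one of its minimum cuts has an inclusion-least source side, and one has an inclusion-least sink side. A link from the first of these sets to the second crosses all the minimum cuts, and so raises the minimum by one.

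For a vector $b$ on $V$ we write $b(Z)=\sum_{x\in Z}b(x)$. Also, $[q]=\{1,\dots,q\}$.

## 2. Proof of Theorem 1

Fix $\eta\le1/100$, small in terms of $\varepsilon$, with $1/\eta$ an integer. Instances with bounded $n$ can be solved by enumeration, so assume that $n$ is large. Assume also that $\Delta\ge1$, and put $k=r_{\max}$. We treat both parts together, with the following choices.

- In case (i), $K$ is any set of $k/\eta$ nodes, and $\tau=\max\{\mathsf{opt},k^2/\eta^2\}$.
- In case (ii), $K$ is a single node, and $\tau=\max\{\mathsf{opt},\Delta/\eta^2\}$.

The number $\tau$ is used only in the analysis. Let $F_K$ consist of $k$ parallel links from each node of $K$ to each other node of $K$. Then $|F_K|\le k\tau$ in case (i), and $F_K=\emptyset$ in case (ii). If $n<k/\eta$ in case (i), we take $K=V$ and return $F_K$.

Call $(X,Q,Y)$ an *out-cut* if $X\cap K=\emptyset$, and an *in-cut* if $Y\cap K=\emptyset$. In a graph $J\supseteq G_0+F_K$, every cut of value below $k$ is an out-cut or an in-cut. Reversing all edges and requirements exchanges the two types.

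Let $\lambda_J^+(u)$ be the least value of an out-cut with $u\in X$. Let $\lambda_J^+(u,v)$ be the least value of an out-cut that is a $uv$-cut. The minimum over an empty family is $\infty$. Put

$$\operatorname{def}_J(u,v)=\max\{r(u,v)-\lambda^+_J(u,v),\,0\}.$$

Call $u$ *active* if $\operatorname{def}_J(u,v)>0$ for some $v$; then $\lambda_J^+(u)<k$. Define

$$\Phi^+(J)=\sum_{u\text{ active}}(1/\eta)^{\,k-\lambda_J^+(u)}\ \text{ in case (i)},\qquad \Phi^+(J)=\sum_{u,v}\operatorname{def}_J(u,v)\ \text{ in case (ii)}.$$

Define $\Phi^-$ symmetrically using in-cuts, and let $\Phi=\Phi^++\Phi^-$. The function $\Phi$ is integer valued, is computable by maximum flows, and does not increase when links are added. If $J\supseteq G_0+F_K$ and $\Phi(J)=0$, then $J$ satisfies all the requirements. We will prove the following statement, where $\theta=\lceil\eta\ln n\rceil$.

**Lemma 2.1.** *One can find in polynomial time a set $F_0$ of at most $6\theta\tau$ links with the following property. For every $J\supseteq G_0+F_K+F_0$ there is a link $e$ with*

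$$\Phi(J)-\Phi(J+e)\ge\frac{1-18\eta}{\tau}\,\Phi(J).$$

The algorithm has two steps.

1. Set $J=G_0+F_K+F_0$.
2. While $\Phi(J)>0$, add to $J$ a link that decreases $\Phi$ the most.

In case (i), initially $\Phi\le2n\eta^{-k}$. So Step 2 adds at most $\frac{\tau}{1-18\eta}\ln(2n\eta^{-k})+1$ links.

In case (ii), initially $\Phi\le2n^2\Delta$. After $\lceil\frac{\tau}{1-18\eta}\ln(2n^2)\rceil$ iterations we have $\Phi\le\Delta\le\tau$, and at most $\tau$ further iterations follow.

Adding $|F_K|+|F_0|$ gives Theorem 1 in both cases. It remains to prove Lemma 2.1.

Index by $i$ the triples $(u_i,v_i,C_i)$ in which $C_i=(X_i,Q_i,Y_i)$ is a $u_iv_i$-cut and $p_i=r(u_i,v_i)-c_{G_0}(C_i)$ is positive. Note that $p_i\le\Delta\le k$. Consider the dual pair of linear programs

$$\min\{b(V):\ b(Y_i)\ge p_i\ \forall i,\ b\ge0\}\ =\ \max\Big\{\sum_ip_iy_i:\sum_{i:\,x\in Y_i}y_i\le1\ \forall x,\ y\ge0\Big\}.$$

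The in-degree vector of an optimal link set is feasible for the first program, so the common value is at most $\mathsf{opt}$. Separation is a minimum cut problem: for the pair $(u,v)$, add an edge $ux$ of capacity $b(x)$ for every $x$. Hence we can compute optimal solutions $b$ and $y$ in polynomial time, with $y$ of polynomial support [5]. By complementary slackness,

$$y_i>0\ \Rightarrow\ b(Y_i)=p_i,\qquad\qquad b(x)>0\ \Rightarrow\sum_{i:\,x\in Y_i}y_i=1.\tag{2}$$

**Proposition 2.2.** *One can compute in polynomial time integers $\mu_i\ge0$, vanishing when $y_i=0$, such that the loads $\ell(x)=\sum_{i:\,x\in Y_i}\mu_i$ satisfy*

$$\sum_i\mu_ip_i\le3\theta\tau,\qquad\max_x\ell(x)\le2\ln n,\qquad b(\{x:\ell(x)<\theta/2\})\le\eta\tau.$$

**Proof:** Since $Y_i\ne\emptyset$, we have $y_i\le1$. Let $\mu_i$ count the successes in $\theta$ trials of probability $y_i$, with all trials independent. Then $\mathbb E\,2^{\ell(x)}\le e^\theta\le3^\theta$ for all $x$. If $b(x)>0$, then (2) gives $\mathbb E\,2^{-\ell(x)}\le e^{-\theta/2}\le(2/3)^\theta$. So

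$$\frac{\sum_i\mu_ip_i}{\theta\,b(V)}+\frac{\sum_x2^{\ell(x)}}{n\,3^\theta}+\frac{\sum_xb(x)2^{-\ell(x)}}{(2/3)^\theta\,b(V)}$$

has expectation at most 3. Its conditional expectations are explicit sums of products. Fixing the trials one by one therefore finds an outcome in which it is at most 3.

The first term gives the first bound. The second gives $\ell(x)\le\log_2(3^{\theta+1}n)\le2\ln n$. The third shows that the nodes of load below $\theta/2$ have $b$-mass at most $3(2\sqrt2/3)^\theta b(V)$, which is at most $\eta\tau$ for large $n$. ∎

For each $i$, put into $F_0$ a total of $\mu_ip_i$ links with tail $v_i$. Distribute the heads of all these links over $K$ as evenly as possible, and discard loops. We call these links *anchors*. Let $b'$ agree with $b$ on the nodes of load at least $\theta/2$, and vanish elsewhere.

Now apply the same construction to the reversed instance. It gives a vector $a$ with $a(V)\le\tau$ and $a(X_i)\ge p_i$ for all $i$, its restriction $a'$, and at most $3\theta\tau$ links with tails in $K$. These links complete $F_0$.

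Fix $J\supseteq G_0+F_K+F_0$. In case (i), call a cut $C$ *small* if $c_J(C)<k$. In case (ii), call it *small* if it is a $uv$-cut with $c_J(C)<r(u,v)$ for some $u,v$.

**Lemma 2.3.** *Every small out-cut $C=(X,Q,Y)$ has $b'(V-Y)\le14\eta\tau$. Symmetrically, every small in-cut has $a'(V-X)\le14\eta\tau$.*

**Proof:** We have

$$\frac\theta2\,b'(V-Y)\le\sum_{x\notin Y}b(x)\ell(x)=\sum_i\mu_i\,b(Y_i-Y).\tag{3}$$

It suffices to bound the last sum by $7\eta\theta\tau$. Only indices with $\mu_i>0$ matter, and for these $b(Y_i)=p_i$. In particular, the terms with $v_i\in X$ add up to at most the number of anchors with tail in $X$.

*Case (i).* An anchor with tail in $X$ has its head in $Y$ or in $Q$. Fewer than $k$ are of the first kind, since $C$ is small. At most $k(3\theta\tau/|K|+1)=3\eta\theta\tau+k$ are of the second kind.

Let $R$ consist of $Q$ and the heads of the edges of $G_0$ from $X$ to $Y$. Then $|R|<k$. The terms with $R\cap Y_i\ne\emptyset$ add up to at most $k\sum_{x\in R}\ell(x)\le2k^2\ln n$.

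All other terms vanish. Indeed, suppose $v_i\notin X$ and $R\cap Y_i=\emptyset$. Then $v_i\in Y$, so $C_i\vee C$ is a $u_iv_i$-cut. Its middle part is contained in $Q_i$, because $Q\cap Y_i=\emptyset$. No edge of $G_0$ goes from $X$ to $Y_i\cap Y$, so every edge of $G_0$ crossing $C_i\vee C$ also crosses $C_i$. Thus $c_{G_0}(C_i\vee C)\le c_{G_0}(C_i)$. The feasibility of $b$ now gives $b(Y_i\cap Y)\ge p_i=b(Y_i)$.

Since $k^2\le\eta^2\tau$ and $\ln n\le\theta/\eta$, the sum in (3) is at most $3\eta\theta\tau+2k+2k^2\ln n\le7\eta\theta\tau$.

*Case (ii).* Here $Q=\emptyset$. Let $(u,v)$ witness that $C$ is small, and let $\lambda=\lambda^\emptyset_{G_0}(u,v)$. Then $\lambda\le c_{G_0}(C)\le c_J(C)<\lambda+\Delta$. Every anchor with tail in $X$ crosses $C$, so there are fewer than $\Delta$ such anchors.

Obtain $G'$ from $G_0$ by reversing $\lambda$ edge-disjoint $uv$-paths. Let $R$ be the multiset of heads of the edges of $G'$ from $X$ to $Y$. Then $|R|=c_{G_0}(C)-\lambda<\Delta$. The terms with $u\in Y_i$ add up to at most $\Delta\,\ell(u)\le2\Delta\ln n$.

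Consider a remaining term, for which $v_i\in Y$ and $u\notin Y_i$. The reversal lowers the in-degree of a set avoiding $u$ by $\lambda$ if the set contains $v$, and leaves it unchanged otherwise. As $v\in Y$, it has the same effect on $Y_i$ and on $Y_i\cap Y$. Writing $d^{\rm in}$ for in-degree, we get

$$d^{\rm in}_{G_0}(Y_i\cap Y)-d^{\rm in}_{G_0}(Y_i)=d^{\rm in}_{G'}(Y_i\cap Y)-d^{\rm in}_{G'}(Y_i)\le d_{G'}(Y_i\cap X,\,Y_i\cap Y)\le|R\cap Y_i|,$$

where $R$ is counted with multiplicity. The set $Y_i\cap Y$ contains $v_i$ and not $u_i$. So $b(Y_i\cap Y)\ge p_i-|R\cap Y_i|$, that is, $b(Y_i-Y)\le|R\cap Y_i|$. These terms add up to at most $\sum_{x\in R}\ell(x)\le2\Delta\ln n$.

Altogether, the sum in (3) is at most $5\Delta\ln n\le5\eta\theta\tau$. ∎

**Proof of Lemma 2.1:** Let $\nu$ be the uniform probability vector on $K$. Give each ordered pair $(t,h)$ the nonnegative weight

$$z(t,h)=\frac{a'(t)b'(h)}\tau+\Big(a(t)-\frac{a'(t)b'(V)}\tau\Big)\nu(h)+\nu(t)\Big(b(h)-\frac{a'(V)b'(h)}\tau\Big).$$

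The total weight is $a(V)+b(V)-a'(V)b'(V)/\tau$. This is at most $(1+2\eta)\tau$, by Proposition 2.2 and the inequality $(\tau-a'(V))(\tau-b'(V))\ge0$. Draw a link $e=th$ with probability proportional to $z$; a loop has no effect.

Let $Y$ be the sink side of a small out-cut. Then $\nu(Y)\ge1-\eta$ in both cases. By Lemma 2.3, the first two summands of $z$ give $\sum_{h\in Y}z(t,h)\ge(1-15\eta)a(t)$ for every $t$. Hence for every $T\subseteq V$,

$$\Pr[t\in T,\ h\in Y]\ge(1-17\eta)\,a(T)/\tau.\tag{4}$$

Suppose that $\operatorname{def}_J(u,v)>0$. Let $X_{uv}$ and $Y_{uv}$ be the least source side and the least sink side among the cuts attaining $\lambda_J^+(u,v)$. Since $J\supseteq G_0$, the feasibility of $a$ gives $a(X_{uv})\ge\operatorname{def}_J(u,v)$.

In case (ii), apply (4) to $X_{uv}$ and $Y_{uv}$. It shows that $e$ lowers $\operatorname{def}_J(u,v)$ with probability at least $(1-17\eta)\operatorname{def}_J(u,v)/\tau$.

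In case (i), define $X_u$ and $Y_u$ in the same way for $\lambda_J^+(u)$. We claim that $X_{uv}\subseteq X_u$. Let $C$ and $C'$ be the respective minimum cuts with source sides $X_{uv}$ and $X_u$. The cut $C\vee C'$ is an out-cut with $u$ on its source side, so its value is at least $c_J(C')$. By (1), $C\wedge C'$ also attains $\lambda_J^+(u,v)$, and the claim follows.

Thus every link from $X_{uv}$ to $Y_u$ raises $\lambda_J^+(u)$, and removes at least a $1-\eta$ fraction of the term of $u$ in $\Phi^+$. By (4), $e$ is such a link with probability at least $(1-17\eta)/\tau$.

In both cases the expected decrease of $\Phi^+$ is at least $(1-18\eta)\Phi^+/\tau$. The definition of $z$ is symmetric under reversal, so the same holds for $\Phi^-$. Some link achieves at least the expected decrease of $\Phi$. ∎

## 3. Proof of Theorem 2

A *Label Cover* instance is a bipartite multigraph with a partial map $\pi_e:\Sigma\to\Sigma$ on every edge $e$. A labeling of the nodes satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges that one labeling satisfies. An equation involving an undefined value is considered false. We use two known results.

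**Theorem 3.1 ([1, Corollary 1.4 of the arXiv version]).** *For Label Cover instances with at most $M$ edges and $\Sigma=[M]$, it is NP-hard to distinguish value $1$ (YES-instances) from value at most $(\ln M)^{-5}$ (NO-instances).*

**Theorem 3.2 (anti-universal sets [11]).** *For fixed $q\ge2$ and $L\le M$ there is a family $\mathcal F$ of at most $(\frac q{q-1})^LL^{O(\log L)}\log M$ functions $[M]\to[q]$ with the following property. For every partial function $\varphi:[M]\to[q]$ defined on at most $L$ points, some member of $\mathcal F$ differs from $\varphi$ at all these points. The family can be constructed in time polynomial in $M$ and the size bound.*

Fix a constant $q\ge8$ and a Label Cover instance with $M$ large. Put $L=\lceil q^3\ln M\rceil$, so that $|\mathcal F|$ is polynomial in $M$. Let $W$ contain $M\deg(x)$ copies of each left node $x$. We call the copies *variables* and put $m=|W|\le M^2$.

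**Lemma 3.3.** *Let $c=1,2,4$ for parts (i), (ii), (iii) of Theorem 2, respectively. One can construct in polynomial time a CA instance of the corresponding type, with $\Delta=1$ and $n\le M^{O(q)}|\mathcal F|$, such that $\mathsf{opt}\le m$ for a YES-instance and $\mathsf{opt}>(1-1/q)^2\,c\,mL/q$ for a NO-instance.*

The size bound gives

$$\ln n\le\frac L{q-1}+O(q\ln M)+o(L)=\big(1+O(1/q)\big)\frac Lq.$$

So the gap is at least $(c-O(1/q))\ln n$, and Theorem 2 follows by taking $q$ large. The rest of this section proves Lemma 3.3.

A random *constraint* $(w_1,\pi_1,\dots,w_{2q},\pi_{2q})$ is obtained as follows. Choose a right node with probability proportional to its degree. Choose $2q$ of its edges uniformly and independently. Let $\pi_i$ be the map of the $i$th edge, and let $w_i$ be an independent uniform copy of its left end. There are at most $M^{6q}$ constraints. A constraint is *proper* if its variables are distinct. The following properties hold.

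**(P1)** Each $w_i$ is uniform on $W$. For $i\ne i'$ and all $w,w'$, we have $\Pr[w_i=w,\ w_{i'}=w']\le1/(mM)$.

**(P2)** For a YES-instance there is $f:W\to\Sigma$ with $\pi_1(f(w_1))=\dots=\pi_{2q}(f(w_{2q}))$ in every constraint.

**(P3)** For a NO-instance, all $f,f':W\to\Sigma$ and all $i\ne i'$, we have $\Pr[\pi_i(f(w_i))=\pi_{i'}(f'(w_{i'}))]\le(\ln M)^{-5}$.

Only (P3) needs an argument. Given the right node, the two sides of the equation are independent. Label each right node by the most likely defined value of $\pi_i(f(w_i))$, and label each left node by the $f$-value of a random copy. The expected fraction of satisfied edges is at least the probability in (P3).

For $j\in\{0,\dots,M\}$ and $\alpha,\beta\in\mathcal F$, define $\psi_{j,\alpha,\beta}:\Sigma\to[q]$ to agree with $\alpha$ on the labels $\rho\le j$ and with $\beta$ on the labels $\rho>j$.

**Proposition 3.4.** *Consider a NO-instance, and let $\kappa\in\{1,2\}$ and $d\in\{0,q\}$. Let $U_0\subseteq U\subseteq W\times\Sigma$ and $P\subseteq W\times W$ satisfy*

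$$|U_0|\le(1-1/q)\,\kappa mL/q,\qquad|U|\le mL,\qquad|P|\le8mL.$$

*Then there are a proper constraint and a function $\psi=\psi_{j,\alpha,\beta}$, with $j=M$ if $\kappa=1$, such that:*

*(a) no $(w_i,\sigma),(w_{i'},\sigma')\in U$ with $i\ne i'$ satisfy $\pi_i(\sigma)=\pi_{i'}(\sigma')$;*

*(b) $(w_i,w_{i'})\notin P$ for all $i\ne i'$;*

*(c) no $i\in[q]$ and $(w_{d+i},\sigma)\in U_0$ satisfy $\psi(\pi_{d+i}(\sigma))=i$.*

**Proof:** Choose a random constraint. By (P1), it is improper or violates (b) with probability $O(L/M)=o(1)$.

Call a variable *heavy* if it has more than $\ln^2M$ labels in $U$. The constraint contains a heavy variable with probability $O(L/\ln^2M)=o(1)$. Choose $f(w)$ and $f'(w)$ independently and uniformly among the labels of $w$ in $U$, or arbitrarily if there are none. By (P3), two given positions violate (a) with neither variable heavy with probability at most $\ln^4M\cdot(\ln M)^{-5}=o(1)$.

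By Markov's inequality, with probability at least $1/q$ the variables $w_{d+1},\dots,w_{d+q}$ have together at most $\kappa L$ labels in $U_0$. So some proper constraint has this property and satisfies (a) and (b).

For this constraint set $\varphi(\pi_{d+i}(\sigma))=i$ whenever $i\in[q]$, $(w_{d+i},\sigma)\in U_0$, and $\pi_{d+i}(\sigma)$ is defined. By (a), this defines a partial function on at most $\kappa L$ points. Choose $j$ so that at most $L$ of these points are at most $j$, and at most $L$ exceed $j$. Theorem 3.2 supplies $\alpha$ and $\beta$ for the two parts. ∎

The graphs below consist of some common nodes and many disjoint *blocks*. There are $mL+1$ identical blocks for each proper constraint and each $j\in\{0,\dots,M\}$. Every block has *terminals* $u_\alpha$ and $v_\beta$ for all $\alpha,\beta\in\mathcal F$. The demand pairs are the pairs $(u_\alpha,v_\beta)$ within a block, and each requires one more than its connectivity in $G_0$. We associate with such a pair the function $\psi=\psi_{j,\alpha,\beta}$.

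A set $F$ of at most $4mL/q$ links touches at most $8mL/q\le mL$ nodes. Hence for every proper constraint and every $j$, some block is *untouched* by $F$.

**Proof of Lemma 3.3 for $c=1,2$:** The common nodes are $s$ and $t_{w,\sigma}$ for $(w,\sigma)\in W\times\Sigma$. In each block add all the edges $sv_\beta$. For every $i\in[q]$ and every $\sigma$ with $\rho=\pi_i(\sigma)$ defined, let $t=t_{w_i,\sigma}$ and do the following.

- If $\rho\le j$, add the edge $u_\alpha t$ whenever $\alpha(\rho)=i$.
- If $\rho>j$, add a new node $y$ to the block. Add the edge $yt$, all the edges $u_\alpha y$, and the edge $yv_\beta$ whenever $\beta(\rho)\ne i$.

For a demand pair $(u,v)=(u_\alpha,v_\beta)$ put

$$A=\{t_{w_i,\sigma}:\ i\in[q],\ \psi(\pi_i(\sigma))=i\}.\tag{5}$$

Let $\lambda$ be the number of paths of the form $u,y,v$. Let $X$ consist of $u$, the set $A$, the nodes $y$ of the block with no edge to $v$, and the terminals $v_{\beta'}\ne v$ of the block. Exactly $\lambda$ edges leave $X$. So the requirement is $\lambda+1$, and every solution has a link with tail in $X$.

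For a YES-instance take the $m$ links $t_{w,f(w)}s$. For a given demand pair, let $\rho$ be the common value in (P2) and let $i=\psi(\rho)$. Then $t_{w_i,f(w_i)}\in A$, and there is one more path, through this node and $s$.

For a NO-instance suppose $F$ is feasible and $|F|\le(1-1/q)\,c\,mL/q$. Let $U=U_0$ consist of the pairs $(w,\sigma)$ for which $t_{w,\sigma}$ is the tail of a link. Apply Proposition 3.4 with $\kappa=c$, $d=0$ and $P=\emptyset$. The corresponding demand pair in an untouched block has no link with tail in $X$, a contradiction.

For $c=1$ we keep only the blocks with $j=M$. They have no nodes $y$, so $r_{\max}=1$ and the choice of $S$ is immaterial. ∎

**Proof of Lemma 3.3 for $c=4$:** We first construct an undirected instance. The common nodes are an isolated node $s$, and two *label nodes* $t_{w,\sigma},h_{w,\sigma}$ for each $(w,\sigma)\in W\times\Sigma$. We set $S=V-s$. Besides its terminals, each block has *switch nodes* $x_{i,\rho},y_{i,\rho}$ for $i\in[q]$ and $\rho\in\Sigma$.

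Join every terminal to all other terminals of the graph, and to all switch nodes of the other blocks. Then, for each block and all $i\in[q]$ and $\rho\in\Sigma$, add the following edges. The terminals mentioned are those of the block.

1. Join $x_{i,\rho}$ to $y_{i,\rho}$, to every $u_\alpha$, and to every $t_{w_{q+i},\sigma}$ with $\pi_{q+i}(\sigma)=\rho$.
2. Join $y_{i,\rho}$ to every $v_\beta$, and to every $h_{w_i,\sigma}$ with $\pi_i(\sigma)=\rho$.
3. Consider each $t_{w_i,\sigma}$ with $\pi_i(\sigma)=\rho$. If $\rho\le j$, join it to those $u_\alpha$ with $\alpha(\rho)=i$. If $\rho>j$, join it to every $u_\alpha$ and to those $v_\beta$ with $\beta(\rho)\ne i$.
4. Consider each $h_{w_{q+i},\sigma}$ with $\pi_{q+i}(\sigma)=\rho$. If $\rho>j$, join it to those $v_\beta$ with $\beta(\rho)=i$. If $\rho\le j$, join it to every $v_\beta$ and to those $u_\alpha$ with $\alpha(\rho)\ne i$.

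Fix a demand pair $(u,v)$, and let $Q_0$ be its set of common neighbors in $G_0$. This set consists of all other terminals, the switch nodes of all other blocks, and some of the label nodes in items 3 and 4. Define $A$ by (5), and put

$$B=\{h_{w_{q+i},\sigma}:\ i\in[q],\ \psi(\pi_{q+i}(\sigma))=i\}.$$

Delete $Q_0$ and the edge $uv$ from $G_0$. The remaining edges are those from $u$ to $A$, those from $v$ to $B$, and the surviving edges of items 1 and 2 for this block. Since the constraint is proper, every remaining label node has degree at most one.

There are $\lambda=1+|Q_0|+qM$ internally disjoint $uv$-paths: the edge $uv$, one path through each node of $Q_0$, and the paths $u,x_{i,\rho},y_{i,\rho},v$. Deleting $uv$, $Q_0$ and all $x_{i,\rho}$ separates $u$ from $v$. So the requirement is $\lambda+1$.

*YES-instances.* Take the $m$ links $t_{w,f(w)}h_{w,f(w)}$. For a given demand pair, let $\rho$ be the common value in (P2) and let $i=\psi(\rho)$. Let $th$ and $t'h'$ be the links of $w_i$ and $w_{q+i}$. Then $t\in A$ and $h'\in B$, and none of the four ends lies in $Q_0$. Replacing the path $u,x_{i,\rho},y_{i,\rho},v$ by the two paths

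$$u,\ t,\ h,\ y_{i,\rho},\ v\qquad\text{and}\qquad u,\ x_{i,\rho},\ t',\ h',\ v\tag{6}$$

gives $\lambda+1$ internally disjoint paths.

*NO-instances.* Let $|F|\le(1-1/q)^2\,4mL/q$. Call a connected component of $(V,F)$ *big* if it has at least $q$ nodes. A big component with $p$ nodes has at least $(1-1/q)p$ links, so the big components contain at most $(1-1/q)\,4mL/q$ nodes. They therefore contain at most $(1-1/q)\,2mL/q$ label nodes of one of the two types $t,h$. Let $U_0$ be the set of indices $(w,\sigma)$ of these nodes. Put $d=0$ if the type is $t$, and $d=q$ if it is $h$.

Let $U$ be the set of indices of all touched label nodes. Let $P$ consist of the pairs $(w,w')$ such that some $t_{w,\sigma}$ and $h_{w',\sigma'}$ lie in a common component that is not big. Then $|U|\le mL$ and $|P|\le2q|F|\le8mL$.

Apply Proposition 3.4 with $\kappa=2$, and take the corresponding demand pair $(u,v)$ in an untouched block. By (c), one of $A,B$ meets no big component. By (b), no other component meets both. Hence no path of links joins $A$ to $B$.

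Delete $Q_0$ and the edge $uv$ from $G_0+F$. By (a), for each $(i,\rho)$ at least one of $x_{i,\rho},y_{i,\rho}$ has no touched label node as a neighbor. Keep one such node and delete the other. In total we have deleted $\lambda$ edges and nodes of $S$.

A surviving switch node is untouched, and its label neighbors now have degree one. Its only other neighbor is $u$ or $v$, so it lies on no simple $uv$-path. Since $u$ and $v$ are untouched, a remaining $uv$-path would go from $u$ to $A$, continue along links to $B$, and end at $v$. There is no such path, so $F$ is infeasible.

*Directed graphs.* Replace every edge of $G_0$ by two opposite edges, and place the requirements on the ordered pairs $(u_\alpha,v_\beta)$. The paths (6) traverse each link from $t$ to $h$, so $m$ links still suffice for a YES-instance. A directed solution remains feasible for the undirected instance when directions are ignored, so the bound for NO-instances also holds. ∎
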